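# The Sharp Sampling Threshold for the CIR Approximation of High-Dimensional Hawkes Processes with Inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential of a balanced network of $2N$ Hawkes processes converges to a Cox–Ingersoll–Ross (CIR) process. We determine when the two processes, sampled with step $\Delta$, carry the same statistical information. For horizons up to a power of $N$, their Le Cam distance is asymptotically the worst-case probability that the CIR path falls below an explicit level. On a bounded window, equivalence holds if and only if $N\Delta^3/\ln N\to\infty$. Below this threshold the decay rate can be estimated at a polynomial rate, although it admits no consistent estimator in the limit model. We compute the limiting minimax risk, which has an all-or-nothing transition. The resting potential has a different threshold, $\Delta\asymp N^{-1/2}$, caused by aliasing.

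## 1 Introduction

A Hawkes process [13] is a point process whose past events raise or lower its present rate. Large systems of such processes describe spiking neurons and order flows. When excitation and inhibition balance and each interaction has size $N^{-1/2}$, the common potential converges to a diffusion [10]. Individual events are then too numerous to record, so it is natural to sample the potential and fit the diffusion. This paper determines when that practice loses no information, and what can be gained when it does lose some.

We use the model of Belmabrouk, Ben Alaya and Erny [3]:
$$X^N_t=v_0+(x_0-v_0)e^{-\alpha t}+\frac1{\sqrt N}\int_{(0,t]}e^{-\alpha(t-s)}\,dZ_s,\qquad Z=Z^+-Z^-. \tag{1}$$
Here $Z^+$ and $Z^-$ count the events of the $N$ exciting and the $N$ inhibiting particles. They have no common jumps, and each has intensity $Na(X^N_{t-})_+$. The limit is the CIR process
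$$d\bar X_t=\alpha(v_0-\bar X_t)\,dt+\sqrt{2a\bar X_t}\,dB_t,\qquad \bar X_0=x_0. \tag{2}$$

In [3], the moment estimators of [4] are transferred from (2) to (1). When $4a<\alpha v_0$ and the horizon $T\to\infty$ satisfies $T^{7/2}=o(\ln N)$, they estimate $v_0$ and $\alpha$ with error of order $T^{-1/2}$. In the simulations of [3], these estimators are computed from a sampled path, and they are far less accurate than a likelihood method that uses every jump. This leaves open whether the loss comes from the sampling or from the approximation.

The answer depends on a feature that weak convergence does not see. The net count $Z$ is an integer. In the sampled potential this lattice is blurred, because jumps at different times within a step have decayed by different amounts. A step contains about $N\Delta$ jumps, each perturbed by about $\Delta$, so the blur has variance of order $N\Delta^3$. The lattice therefore stays visible until there are about $N^{2/3}$ jumps per step, and its position depends on the drift.

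For fixed $T$, our results give the following optimal errors. "None" means that consistent estimation is impossible, and $\mu=2\pi^2a\alpha^2\kappa\min_{t\le T}\bar X_t$.

| Sampling step | Error on $\alpha$ | Error on $v_0$ | Equivalent to CIR |
|---|---|---|---|
| $N^{-1+c}\le\Delta\ll N^{-1/2}$ | $\Delta^{1+o(1)}$ | $\Delta^{1+o(1)}$ | no |
| $N^{-1/2}\ll\Delta\ll(\ln N/N)^{1/3}$ | $\Delta^{1+o(1)}$ | none | no |
| $N\Delta^3\sim\kappa\ln N$ | $\Delta^{1-\mu/2+o(1)}$ if $\mu<1$; none if $\mu>1$ | none | no |
| $\Delta\gg(\ln N/N)^{1/3}$ | none | none | yes |

Our formula for the Le Cam distance also holds for growing horizons. Under the parameter condition of [3], it allows $T\le N^\tau$ for any $\tau<1/3$.

That a diffusion limit can be statistically misleading was shown for GARCH models by Wang [20], and equivalence at coarser frequencies was studied in [5]. The closest works to ours are [9] and [17]. Duval and Hoffmann [9] treat a compound Poisson process with jumps $\pm1$ and no drift. There, the transition to the Gaussian regime occurs when the number of jumps per step is of order one. Konakov, Mammen and Woerner [17] observe every $k$-th value of a Markov chain whose innovations have smooth densities. With $n$ observations, they obtain equivalence with the diffusion when $n/k\to0$, or $n/k^2\to0$ without skewness, under further assumptions. Read formally with $k=N\Delta$, the last condition would suggest $\Delta\gg N^{-2/3}$, which is insufficient for (1).

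Total variation approximations of small jumps are given in [2, 6]. The washing out of a lattice by the drift was noticed for integrate-and-fire neurons in [14], and related periodic effects arise from rounding [7]. Local asymptotic normality for mean-field neurons with a deterministic limit is proved in [8].

Our main tool is a local limit theorem with relative error that keeps every harmonic of the lattice. Its proof uses the exponential martingales of affine Volterra processes [1, 12]. Our contrast is a version of Kendall's cosine quantogram [16].

Section 2 defines the experiments and the estimators. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Sections 5, 6 and 7. Two appendices contain a priori estimates and classical inequalities.

## 2 Statistical model

We observe $x_k=X^N_{k\Delta}$ for $0\le k\le n$, where $T=n\Delta$. Both $\Delta$ and $T$ may depend on $N$. As in [3], $N$ and $x_0>0$ are known. The parameter $\theta=(v_0,\alpha,a)$ lies in a product $\Theta$ of three nondegenerate compact intervals of $(0,\infty)$. We put $\nu=\alpha v_0/a$ and assume throughout the strict Feller condition
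$$\nu_*:=\min_\Theta\nu>1 .$$

Let $P_\theta$ be the law of the sample, and $\bar P_\theta$ the law of the corresponding sample of $\bar X$. With $\|P-Q\|=\sup_A|P(A)-Q(A)|$, the Le Cam distance between the two experiments is
$$\mathfrak D_N=\max\Big(\inf_{\mathsf K}\sup_\theta\|\mathsf KP_\theta-\bar P_\theta\|,\ \inf_{\mathsf K}\sup_\theta\|\mathsf K\bar P_\theta-P_\theta\|\Big),$$
where $\mathsf K$ runs over Markov kernels.

Define the *phase*
$$\Phi_\theta(x,y)=\sqrt N\big[e^{\alpha\Delta/2}(y-v_0)-e^{-\alpha\Delta/2}(x-v_0)\big]. \tag{3}$$
It does not depend on $a$. If $X^N$ starts from $x>0$, then (1) gives
$$\Phi_\theta(x,X^N_\Delta)=\int_0^\Delta e^{\alpha(s-\Delta/2)}dZ_s=\sigma U+\rho V, \tag{4}$$
where
$$\sigma^2=\sigma(x)^2=2aN\Delta x,\qquad \rho^2=\rho(x)^2=\tfrac16\,a\alpha^2N\Delta^3x, \tag{5}$$
$$U=\frac{Z_\Delta}\sigma,\qquad V=\frac1\sigma\int_0^\Delta q(s/\Delta)\,dZ_s,\qquad q(u)=\sqrt{12}\,\frac{e^{\alpha\Delta(u-1/2)}-1}{\alpha\Delta}.$$
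The pair $(U,V)$ will be shown to be nearly standard Gaussian. Thus the phase is the integer $\sigma U$ plus a noise of standard deviation about $\rho$. Identity (4) also holds for $\bar X$, with $Z$ replaced by $\sqrt N\int\sqrt{2a\bar X}\,dB$.

The noise is smallest where the potential is lowest. We therefore set
$$\hat y=\frac{\lceil \ln N\cdot\min_kx_k\rceil+2}{\ln N},\qquad \mathcal K=\{k<n:x_k\le\hat y\},$$
and choose measurably, within the parameter range,
$$(\hat v_0,\hat\alpha)\in\operatorname*{argmax}_{(v_0',\alpha')}\ \sum_{k\in\mathcal K}\cos\big(2\pi\Phi_{\theta'}(x_k,x_{k+1})\big). \tag{6}$$
At $\alpha'=\alpha$, this contrast is periodic in $v_0'$ with period
$$d_N=\frac1{2\sqrt N\sinh(\alpha\Delta/2)}.$$

## 3 Main results

Define
$$\ell=\ell_N(\theta)=\frac{3\ln_+\big(1/(N\Delta^4)\big)}{2\pi^2a\alpha^2N\Delta^3},\qquad p_N(\theta)=\mathbb P_\theta\Big(\min_{t\le T}\bar X_t\le\ell\Big). \tag{7}$$

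**Theorem 3.1.** *Let $T_0>0$ and $0<\tau<\min\{1/3,(\nu_*-1)/4\}$. Assume $T_0\le T\le N^\tau$. Then, for any sequence of sampling steps,*
$$\sup_{\theta\in\Theta}\Big|\,\|P_\theta-\bar P_\theta\|-p_N(\theta)\Big|\longrightarrow0\qquad\text{and}\qquad \mathfrak D_N-\sup_{\theta\in\Theta}p_N(\theta)\longrightarrow0 .$$

When $T$ is fixed and $N\Delta^3/\ln N\to\kappa\in[0,\infty]$, we write
$$\mu=2\pi^2a\alpha^2\kappa\min_{t\le T}\bar X_t,\qquad \mu_N=2\pi^2a\alpha^2\kappa\min_{k\le n}x_k .$$

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, $\mathfrak D_N\to0$ if and only if*
$$T\Big(\frac{\ln N}{N\Delta^3}\Big)^{\nu_*-1}\longrightarrow0. \tag{8}$$
*If $T$ is fixed and $N\Delta^3/\ln N\to\kappa\in[0,\infty]$, then $\|P_\theta-\bar P_\theta\|\to\mathbb P_\theta(\mu\le1)$.*

On a bounded window, the CIR laws with a common value of $a$ are mutually absolutely continuous, so their drift cannot be estimated consistently. The Hawkes sample behaves differently.

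**Theorem 3.3.** *Fix $T$. Assume $\Delta\ge N^{-1+c_0}$ for some $c_0>0$, and $N\Delta^3/\ln N\to\kappa<\infty$. For every $\varepsilon>0$,*
$$\sup_{\theta\in\Theta}P_\theta\Big(\mu_N\le1-\varepsilon,\ \ |\hat\alpha-\alpha|+\operatorname{dist}(\hat v_0-v_0,\,d_N\mathbb Z)>\Delta^{1-\mu_N/2-\varepsilon}\Big)\longrightarrow0 .$$

The last theorem shows that the exponent, the restriction $\mu_N<1$ and the ambiguity modulo $d_N$ are all unavoidable. For an accuracy $r_N>0$, let
$$\mathcal R_N(\alpha)=\inf_{\tilde\alpha}\sup_{\theta\in\Theta}P_\theta(|\tilde\alpha-\alpha|>r_N),$$
where the infimum is over all estimators. Define $\mathcal R_N(v_0)$ in the same way.

**Theorem 3.4.** *Fix $T$. Assume $\Delta\to0$, $\Delta\ge N^{-1+c_0}$ and $N\Delta^3/\ln N\to\kappa\in[0,\infty]$. Let $r_N\to0$ with $\ln r_N/\ln\Delta\to s\in[0,\infty)\setminus\{1\}$.*

*(i) We have*
$$\mathcal R_N(\alpha)\longrightarrow\sup_{\theta\in\Theta}\mathbb P_\theta\big(\mu>\min\{1,\,2-2s\}\big).$$

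*(ii) If $N\Delta^2\to0$, then $\mathcal R_N(v_0)$ tends to $0$ for $s<1$ and to $1$ for $s>1$. If $N\Delta^2\to\infty$, then $\mathcal R_N(v_0)\to1$.*

The limit in (i) is constant for $s\in[0,1/2]$. In the critical window, reaching accuracy $N^{-1/6}$ is thus no harder than being consistent. This is an all-or-nothing transition, to borrow the term of [18].

## 4 Discussion

Under (8), every procedure with bounded loss has asymptotically the same risk in the two sampled models. By Lemma 5.3(iii) below, the rate $T^{-1/2}$ obtained in [3] for $v_0$ and $\alpha$ then cannot be improved. When $N\Delta^3=o(\ln N)$, the opposite holds: a bounded window already gives $\alpha$ to a negative power of $N$, without locating any jump.

The simulations of [3] use $N=2000$, $\Delta=0.01$ and $\theta=(4,2,1.5)$. At $x=4$, a step contains about $\sigma^2=240$ jumps, but $\rho$ is only about $0.09$. The level $\ell\approx137$ is far above the path. These values lie well inside the regime where the approximation discards information. We have not run simulations of (6).

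The gain relies on equal jump sizes, as in (1), and on observing the potential without noise. We do not treat $\nu\le1$, and we determine the estimation rates only up to factors $\Delta^{o(1)}$.

## 5 Proof of Theorem 3.1

Throughout, $N$ is large, and the positive constants $c,C$ are uniform over $\Theta$. We write $A\lesssim B$ if $|A|\le C(\ln N)^CB$, and $A\asymp B$ if $cB\le A\le CB$. A quantity is *negligible* if it is uniformly $O(N^{-p})$ for every $p$.

Fix $\gamma>0$. A starting point $x$ is *admissible* if
$$0<x\le\ln^2N,\qquad \Delta\le N^{-\gamma}x,\qquad N\Delta x\ge N^\gamma .$$
Put $\eta=\sqrt{2a\Delta/x}$ and $R=\ln^2N$. For admissible $x$, each of $\eta$, $\sigma^{-1}$ and $\Delta$ lies between two negative powers of $N$, and $\Delta\lesssim\eta^2$. Let $\hat p(\zeta)=\mathbb E_x e^{i(\zeta_1U+\zeta_2V)}$.

**Proposition 5.1.** *For admissible $x$, there is a holomorphic function $\Psi$ on the polydisc $\{|\zeta_1|,|\zeta_2|<10R\}$ with*
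$$\Psi(\zeta)+\tfrac12(\zeta_1^2+\zeta_2^2)\lesssim\eta|\zeta|^2+\sigma^{-2}|\zeta|^4 \tag{9}$$
*and the following properties.*

*(i) $\hat p-e^\Psi$ is negligible at the real points of the polydisc.*

*(ii) $\hat p(\zeta)$ is negligible for real $\zeta$ with $|\zeta_1|\le\pi\sigma$ and $|\zeta|\ge R$.*

*(iii) For the CIR process, (i) holds with a holomorphic $\bar\Psi$ such that $\bar\Psi-\Psi\lesssim\sigma^{-2}$.*

*(iv) Changing $(v_0,\alpha)$ changes $\Psi$ by $\lesssim\eta^2$.*

Let $Q_\theta$ and $\bar Q_\theta$ be the laws of $X^N_\Delta$ and $\bar X_\Delta$ started from $x$. Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Proposition 5.2.** *Let $x$ be admissible.*

*(i) If $\rho\ge1$, then $h^2(Q_\theta,\bar Q_\theta)\lesssim\sigma^{-4}+e^{-4\pi^2\rho^2}$.*

*Suppose further that $x$ lies in a fixed compact subset of $(0,\infty)$. Let $\theta'$ have the same $a$ as $\theta$, and put $\delta=|\theta'-\theta|$.*

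*(ii) If $\rho\ge1$ and $\delta\le\sqrt\Delta$, then $h^2(Q_\theta,Q_{\theta'})\lesssim\Delta^2+\delta^2N\Delta^2e^{-4\pi^2\rho^2}$.*

*(iii) If $\delta\le\Delta$, then $h^2(Q_\theta,Q_{\theta'})\le C\delta^2/\Delta+o(\Delta)$.*

*(iv) If $\alpha'=\alpha$ and $v_0'-v_0\in d_N\mathbb Z$, then $h^2(Q_\theta,Q_{\theta'})\le C\delta^2\Delta+o(\Delta)$.*

The following estimates are proved in Appendix A. Put $\delta_N=(\ln N)^{-1/2}$.

**Lemma 5.3.**

*(i) For $t\ge0$ and $u>0$, we have $\mathbb Ee^{-u\bar X_t}\le Cu^{-\nu}$ and $\mathbb E[1/\bar X_t]+\mathbb Ee^{c\bar X_t}\le C$. For $t\ge T_0$, the density of $\bar X_t$ is at most $C$.*

*(ii) Along any sequence of $\theta\in\Theta$, $T\ge T_0$ and $l\ge0$, the probability $\mathbb P(\min_{t\le T}\bar X_t\le l)$ tends to $0$ if and only if $Tl^{\nu-1}\to0$. It tends to $1$ if $Tl^{\nu-1}\to\infty$.*

*(iii) Two CIR path laws on $[0,T]$ with the same $a$ are at total variation distance at most $C\sqrt T|\theta-\theta'|$.*

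*(iv) Let $X$ be $X^N$ or $\bar X$, started from $x\in[N^{-1/3},x_0]$. With probability tending to one uniformly, $|X_t/x-1|\le\delta_N^{1/4}$ for all $t\le3\delta_Nx$, and $X\le(1-2\delta_N)x$ on some subinterval of $[0,\delta_Nx]$ of length $\delta_N^2x$.*

*(v) If $\theta_N\to\theta$, then $X^N$ under $\theta_N$ converges in law to $\bar X$ under $\theta$. The minimum of $\bar X$ on $[0,T]$ is positive and has no atom.*

### 5.1 Proof of Proposition 5.1

*Step 1: localization.* Rescale time by $\Delta$, keeping the name $Z$. Put $Y_u=X^N_{u\Delta}/x$ and $H(u)=e^{-\alpha\Delta u}$. For $0\le u\le r\le1$, define
$$Y_u(r)=y(r)+\frac\eta\sigma\int_0^uH(r-s)\,dZ_s,\qquad y(r)=H(r)+(1-H(r))\frac{v_0}x .$$
Then $Y_u(u)=Y_u$ and $y-1\lesssim\eta^2$. The processes $Z^\pm$ have intensity $\sigma^2(Y_{u-})_+/2$.

Let $u_*$ be the first time that $|Y_u-1|>1/2$. Since $Y_u(r)=y(r)+H(r-u)(Y_u-y(u))$, we have $Y_u(r)\in[1/4,2]$ for $u\le u_*$. Up to $u_*$, the integral of a bounded function against $\sigma^{-1}dZ$ has bounded bracket and jumps $O(1/\sigma)$. Bernstein's inequality (22) gives
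$$\mathbb P(u_*\le1)\le2e^{-c/\eta},\qquad \mathbb P\big(|U|+|V|>\tfrac12\ln N\big)\ \text{is negligible}. \tag{10}$$
The same bounds hold for $\bar X$.

*Step 2: a Riccati equation.* Let $\omega$ be a bounded complex function on $[u_0,1]$ with $|\operatorname{Im}\omega|\le1$. Put $\chi_0=\sigma^2(\cos\omega-1)$, and assume $\Lambda:=\|\chi_0\|_1\lesssim1$. Consider
$$\chi=\sigma^2\Big[\cosh\Big(i\omega+\frac\eta\sigma\mathsf H\chi\Big)-1\Big],\qquad \mathsf H\chi(u)=\int_u^1H(r-u)\chi(r)\,dr. \tag{11}$$
We have $\|\mathsf H\chi\|_\infty\le\|\chi\|_1$ and $\sigma\|\sin\omega\|_1\le C\sqrt\Lambda$. Also $|\sinh(i\omega+z)|\le C(|\sin\omega|+|z|)$ for $|z|\le1$. Hence, on any ball of $L^1$ centered at $0$ with radius $\lesssim1$, the right side of (11) is Lipschitz in $\chi$ with constant $\lesssim\eta$. Picard iteration from $0$ converges to a solution with
$$\|\chi\|_1\le2\Lambda,\qquad\|\chi-\chi_0\|_1\lesssim\eta\Lambda. \tag{12}$$

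*Step 3: a martingale.* Now let $\omega$ be real and defined on $[0,1]$. For $u\ge u_0$, put
$$\Xi_u=i\int_0^u\omega\,dZ+\int_u^1\chi(r)Y_u(r)\,dr .$$
Then $d\Xi_u=-\chi(u)Y_u\,du+(i\omega+\frac\eta\sigma\mathsf H\chi)(u)\,dZ_u$. By (11), $e^\Xi$ has no drift before $u_*$. On $\{u_*>u_0\}$, its modulus up to $u_*$ is at most $e^{4\Lambda}$. Since $e^{4\Lambda-c/\eta}$ is negligible, optional stopping gives, up to a negligible error,
$$\mathbb E\exp\Big(i\int_0^1\omega\,dZ\Big)=\mathbb E\big[e^{\Xi_{u_0}};\,u_*>u_0\big]. \tag{13}$$

*Step 4: conclusion.* Take $\omega=w/\sigma$ with $w=\zeta_1+\zeta_2q$. For $\zeta$ in the polydisc, take $u_0=0$ and define $\Psi(\zeta)=\int_0^1\chi y$. This function is holomorphic, as a uniform limit along the Picard iterates. Property (i) is (13). Estimate (9) follows from (12) and the bounds
$$\Lambda\le C|\zeta|^2,\qquad \chi_0=-\frac{w^2}2+O\Big(\frac{|\zeta|^4}{\sigma^2}\Big),\qquad\int_0^1w^2=\zeta_1^2+\zeta_2^2+O(\Delta|\zeta|^2).$$

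For $\bar X$, the same argument applies with (11) replaced by $\chi=\frac12(iw+\eta\mathsf H\chi)^2$. The two contractions differ by $\lesssim\sigma^{-2}$, and so do their fixed points. This proves (iii). Changing $(v_0,\alpha)$ changes $q$ and $H$ by $O(\Delta)$, hence $\chi$ by $\lesssim\Delta$. It changes $y$ by $\lesssim\eta^2$. This proves (iv).

For (ii), note that $0<q'\le4$ and that the range of $q$ contains $[-1,1]$. Thus, for $|\zeta_1|\le\pi\sigma$,
$$\sigma^2\int_0^1(1-\cos\omega)\ge\frac{\sigma^2}2\Big(1-\cos\frac{\zeta_1}\sigma\cdot\frac{\sin(\zeta_2/\sigma)}{\zeta_2/\sigma}\Big)\ge c\min(|\zeta|^2,\sigma^2).$$
If $|\zeta|\ge R$, we can therefore choose $u_0$ so that $\Lambda=R$. By (12), $\operatorname{Re}\Xi_{u_0}\le-R/4+o(1)$ on $\{u_*>u_0\}$. Hence (13) is negligible. ∎

### 5.2 Proof of Proposition 5.2

*Step 1: smoothing.* The law of $(U,V)$ has an atom, so we smooth it before inverting. We claim that, for $|t|\le1$ and up to a negligible term,
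$$\|\mathcal L(U,V)-\mathcal L(U,V+t)\|\le C\sigma^2\sqrt{|t|}. \tag{14}$$

The event that there is no jump has negligible probability. Otherwise, condition on the number of jumps, all their signs, and all their times except the last. Let $u'$ be the time of the last jump but one, or $0$ if there is only one jump. By (10), we may assume $|Y_{u'}-1|\le1/2$. The last jump time $u\in(u',1)$ has conditional density proportional to
$$Y_{u-}\exp\Big(-\sigma^2\int_{u'}^1Y_r\,dr\Big),$$
whose logarithmic derivative is $O(\sigma)$.

Given the conditioning, $U$ is fixed and $V$ equals a constant plus $\pm q(u)/\sigma$. So $V$ has a density on an interval of length at least $(1-u')/\sigma$, with logarithmic derivative $O(\sigma^2)$. The variation of this density on $\mathbb R$ is at most $C(\sigma^2+\sigma/(1-u'))$. This gives the required bound when $1-u'\ge\sqrt{|t|}$. The other case requires a jump in $(1-\sqrt{|t|},1]$, which occurs before $u_*$ with probability at most $C\sigma^2\sqrt{|t|}$. This proves (14).

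*Step 2: a contour estimate.* Let $\varphi_d$ be the standard Gaussian density on $\mathbb R^d$, for $d=1,2$. If $F$ is holomorphic near $\{\max_j|\zeta_j|\le2R\}$, and $z$ is real with $\max_j|z_j|\le2\ln N$, then
$$\Big|\int_{[-R,R]^d}e^{-i\zeta\cdot z-\zeta\cdot\zeta/2}F(\zeta)\,d\zeta\Big|\le C\varphi_d(z)\sup|F|. \tag{15}$$
Indeed, the exponent equals $-|z|^2/2-(\zeta+iz)\cdot(\zeta+iz)/2$. Move the $j$-th contour to $\operatorname{Im}\zeta_j=-z_j$. The horizontal part gives a bounded Gaussian integral, and the vertical parts are negligible because $\ln N=o(R)$. In the same way, for $F=1$ the integral is $(2\pi)^d\varphi_d(z)$ with negligible relative error, and this remains true after one differentiation in $z$, the error being measured relative to $\varphi_d$.

*Step 3: local limit theorems.* Add to $V$ an independent centered Gaussian variable of standard deviation $N^{-p}$, and apply Fourier inversion. By Proposition 5.1(ii), frequencies outside $[-R,R]^2$ contribute a negligible amount. Inside this square we use Proposition 5.1(i). Since $p$ is arbitrary, (14) removes the smoothing.

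Thus, on $[-2\ln N,2\ln N]^2$ and up to a negligible error in total variation, $(U,V)$ has density
$$g(z)=\frac1{4\pi^2}\int_{[-R,R]^2}e^{-i\zeta\cdot z+\Psi(\zeta)}\,d\zeta$$
with respect to $\sigma^{-1}\sum_{j\in\mathbb Z}\delta_{j/\sigma}\otimes dv$. The function $g$ is real, since $\Psi(-\zeta)=\overline{\Psi(\zeta)}$ for real $\zeta$. By (9) and (15),
$$g=(1+o(1))\varphi_2,\qquad |\nabla\ln g(z)|\le C(1+|z|).$$
Changing $(v_0,\alpha)$ changes $g$ by $\lesssim\eta^2\varphi_2$.

Next let $\rho\ge1/2$, $\beta=\rho/\sigma=\alpha\Delta/\sqrt{12}$ and $W=U+\beta V=\Phi_\theta/\sigma$. Write a frequency as $2\pi k\sigma+\xi$, with $k\in\mathbb Z$ and $|\xi|\le\pi\sigma$. Because $\sigma U$ is an integer, the characteristic function of $W$ at this frequency is $\hat p(\xi,2\pi k\rho+\beta\xi)$. This is negligible unless $|\xi|\le R$ and $|k|\le R/\rho$. The same smoothing and inversion give for $W$ the approximate density
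$$f_\theta(w)=\sum_{|k|\le R/\rho}e^{-2\pi ik\sigma w}g_k(w),\qquad g_k(w)=\frac1{2\pi}\int_{-R}^Re^{-i\xi w+\Psi(\xi,\,2\pi k\rho+\beta\xi)}\,d\xi$$
on $|w|\le2\ln N$.

The value of $\Psi$ in this integral is $-\xi^2/2-2\pi^2k^2\rho^2+O(N^{-c})$, also for complex $|\xi|\le2R$. By (15),
$$g_k=(1+o(1))e^{-2\pi^2k^2\rho^2}\varphi_1,\qquad g_k'\lesssim e^{-2\pi^2k^2\rho^2}\varphi_1 .$$
In particular, $f_\theta\ge\varphi_1/2$.

For the CIR process, formula (21) gives
$$|\mathbb Ee^{i\xi W}|\le C(1+\eta^2\xi^2)^{-\nu/2}\exp\Big(-\frac{c\xi^2}{1+\eta^2\xi^2}\Big). \tag{16}$$
Since $\nu\ge\nu_*>1$, the integral of this bound over $|\xi|>R$ is negligible. So the approximate density of $W$ is now the single term $\bar g_0$, defined like $g_0$ with $\bar\Psi$ in place of $\Psi$.

*Step 4: comparison.* By (10), we may restrict the densities to arguments with coordinates at most $\ln N$ in modulus. We use $(\sqrt f-\sqrt g)^2\le(f-g)^2/f$.

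Proposition 5.1(iii) and (15) give $f_\theta-\bar g_0\lesssim(\sigma^{-2}+e^{-2\pi^2\rho^2})\varphi_1$. This proves (i).

For the other statements, (3) gives
$$\Phi_{\theta'}(x,y)=\lambda\Phi_\theta(x,y)+d(x),\qquad\lambda=e^{(\alpha'-\alpha)\Delta/2}, \tag{17}$$
$$d(x)=\sqrt N\Big[e^{\alpha'\Delta/2}(e^{-\alpha\Delta}-e^{-\alpha'\Delta})(x-v_0)+2\sinh(\alpha'\Delta/2)(v_0-v_0')\Big].$$
Here $|\lambda-1|\le C\delta\Delta$, $|d|\le C\delta\sqrt N\Delta$ and $\rho'/\rho=1+O(\delta)$. We compare the laws of $\Phi_{\theta'}(x,X^N_\Delta)$ under the two parameters.

For (ii), the approximate densities of $\Phi_{\theta'}/\sigma$ are $f_{\theta'}(w)$ and $\lambda^{-1}f_\theta(\tilde w)$, where $\tilde w=(w-d/\sigma)/\lambda=w+O(\delta\sqrt\Delta)$. Since $\rho'/\rho\to1$, Step 3 holds with the same range of $k$ for both. The exponents defining the two functions $g_k$ differ by $\lesssim\Delta+\delta\mathbf 1_{k\ne0}$. The oscillating factors differ by at most $C|k|\delta\sqrt N\Delta$. As $\rho\ge1$ forces $\sqrt N\Delta\ge1$, the densities differ by
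$$\lesssim\big(\Delta+\delta\sqrt N\Delta\,e^{-2\pi^2\rho^2}\big)\varphi_1 .$$
This proves (ii).

For (iii) and (iv), let $j$ be an integer. Under $\theta$, we have $\Phi_{\theta'}=\sigma\tilde U+\rho'\tilde V$, where
$$\tilde U=U+\frac j\sigma,\qquad\tilde V=\frac{\lambda\rho V+(\lambda-1)\sigma U+d-j}{\rho'} .$$
It suffices to compare $(\tilde U,\tilde V)$ under $\theta$ with $(U,V)$ under $\theta'$. In (iii), take $j=0$ and $t=\delta/\sqrt\Delta$. In (iv), $d$ is an integer; take $j=d$ and $t=\delta\sqrt\Delta$.

In both cases $t\le C\sqrt\Delta$. The affine map above preserves the lattice, has Jacobian $1+O(t)$, and moves a point $z$ by at most $Ct(1+|z|)$. By Step 3, the ratio of the two approximate densities is
$$1+O\big(t(1+|z|)^2+\Delta(\ln N)^C\big).$$
Integrating its squared deviation from $1$ against $g$ gives $h^2\le Ct^2+o(\Delta)$. ∎

### 5.3 Proof of Theorem 3.1 and Corollary 3.2

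Let $\theta=\theta_N$ be any sequence in $\Theta$, and write $p_N=p_N(\theta)$. We pass to subsequences freely. We prove two statements.

**(A)** $\|P_\theta-\bar P_\theta\|\le p_N+o(1)$.

**(B)** For each fixed $K\ge2$, there are parameters $\theta_0=\theta,\theta_1,\dots,\theta_{K-1}$ in $\Theta$, with the same $a$ and $|\theta_j-\theta|\le CN^{-1/6}$, and disjoint events $A_j$, such that $P_{\theta_j}(A_j)\ge p_N-o(1)$ and $\bar P_\theta(A_0)\to0$.

These give the assertion on total variation, and hence the upper bound on $\mathfrak D_N$. For the lower bound, Lemma 5.3(iii) and $\tau<1/3$ give $\|\bar P_{\theta_j}-\bar P_\theta\|\to0$. For any kernel $\mathsf K$, some $j$ satisfies $\mathsf K\bar P_\theta(A_j)\le1/K$. Then
$$\|\mathsf K\bar P_{\theta_j}-P_{\theta_j}\|\ge p_N-1/K-o(1),$$
and $K$ is arbitrary.

*Step 1: reductions.* Put $L=N\Delta^3$, and fix $b$ with $\tau/(\nu_*-1)<b<1/4$. We use Lemma 5.3(ii).

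- If $L>N^b$, then $p_N\to0$ and only (A) needs proof. Refine the grid so that $L\in[N^b/8,N^b]$. This can only increase the distance, and still $p_N\to0$.
- If $L<1$, then $\ell\to\infty$, so $p_N=1$ and only (B) needs proof. Pass to a subgrid with $L\in[1,8]$, replacing $T_0$ by $T_0/2$. Still $p_N=1$.
- If now $T>2T_0+\ell^{1-\nu}\ln N$, then $p_N\to1$ and only (B) needs proof. Discard the observations after that time. Still $p_N\to1$.

So we assume $1\le L\le N^b$ and $T\ell^{\nu-1}\lesssim1$. With $J=\ln(1/(N\Delta^4))$,
$$J\asymp\ln N,\qquad\ell\asymp\frac{\ln N}L,\qquad e^{-J}=L\Delta,\qquad4\pi^2\rho(x)^2=\frac{Jx}\ell. \tag{18}$$
Put $x_*=\min\{x_0,(1+\delta_N)\ell\}$, so that $x_*\ge c/L$. For a suitable $\gamma$, every $x\in[x_*/4,\ln^2N]$ is admissible. Note also that $e^{\delta_NJ}$ exceeds every power of $\ln N$.

*Step 2: the samples agree above the level.* Let $k_*=\min\{k:x_k\le(1+\delta_N)\ell\}$. By Lemma 5.3(i), under $\bar P_\theta$ all the $x_k$ are at most $\ln^2N$, except with negligible probability. The same lemma and (18) give
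$$\bar E_\theta\sum_{k<n}\sigma(x_k)^{-2}\le\frac{CT}{N\Delta^2}\le CN^{\tau-1/3}$$
and
$$\bar E_\theta\sum_{k<k_*\wedge n}e^{-Jx_k/\ell}\le e^{-(J-1)(1+\delta_N)}\sum_{k<n}\bar E_\theta e^{-x_k/\ell}\le Ce^{-\delta_NJ}\,TL\ell^\nu\lesssim e^{-\delta_NJ}.$$
By Proposition 5.2(i), the sum of the squared Hellinger distances before $k_*\wedge n$ tends to zero in $\bar P_\theta$-probability. Lemma B.1 shows that the laws of the stopped sample $(x_{k\wedge k_*})_{k\le n}$ under $P_\theta$ and $\bar P_\theta$ are at distance $o(1)$.

*Step 3: reaching the level.* Let $t_*$ be the first time that $\bar X\le(1+\delta_N)\ell$, so that $\bar X_{t_*}=x_*$. Define
$$F=\{k_*\Delta\le T-2\delta_Nx_*,\ x_{k_*}\ge x_*/2\}.$$
Under the CIR law, $\{t_*\le T\}$ contains each of the events $F$, $\{k_*\le n\}$ and $\{\min_{t\le T}\bar X_t\le\ell\}$. Conversely, on $\{t_*\le T-3\delta_Nx_*\}$ all three occur, except with probability $o(1)$. This follows from Lemma 5.3(iv), applied at $t_*$, because $\delta_N^2x_*\gg\Delta$. Finally, by Lemma 5.3(i) and (iv),
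$$\mathbb P(T-3\delta_Nx_*<t_*\le T)\le\mathbb P\big(|\bar X_T-x_*|\le\delta_N^{1/4}x_*\big)+o(1)\longrightarrow0 .$$
So all three events have probability $p_N+o(1)$. With Step 2, this proves (A) and gives $P_\theta(F)=p_N+o(1)$.

*Step 4: the lattice is visible below the level.* Put
$$I_*=[x_*/4,\,(1-2\delta_N)x_*],\qquad M=\lfloor\delta_N^2x_*/(2\Delta)\rfloor .$$
Let $E$ be the event that at least $M$ indices $k<n$ have $x_k\in I_*$. Applying Lemma 5.3(iv) at time $k_*\Delta$ on $F$ gives $P_\theta(E)\ge p_N-o(1)$.

Summing over the first $M$ such indices, or over all of them if there are fewer, define
$$S=\sum e^{2\pi i\Phi_\theta(x_k,x_{k+1})},\qquad B=\sum e^{-2\pi^2\rho(x_k)^2}.$$
Points of $I_*$ are at most $(1-\delta_N)\ell$. So, on $E$,
$$B^2/M\ge Me^{-(1-\delta_N)J}\ge c\,\delta_N^2e^{\delta_NJ}\longrightarrow\infty .$$

Obtain $\theta_j$ from $\theta$ by replacing $v_0$ with $v_0\pm jd_N/K$, the sign being chosen to stay in $\Theta$. We have $d_N\le CN^{-1/6}$ and $\Phi_\theta=\Phi_{\theta_j}\pm j/K$. The quantities $\ell$ and $\rho$ are unchanged, and the bound $T\ell^{\nu-1}\lesssim1$ persists. By Lemma 5.3(iii), $p_N(\theta_j)=p_N+o(1)$. Thus $P_{\theta_j}(E)\ge p_N-o(1)$.

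Under $P_{\theta_j}$, a term of $S$ has conditional mean
$$e^{\pm2\pi ij/K}\,\hat p\big(0,2\pi\rho(x_k)\big)=(1+o(1))\,e^{\pm2\pi ij/K}e^{-2\pi^2\rho(x_k)^2}.$$
Under $\bar P_\theta$, its conditional mean is negligible, by (16) at $\xi=2\pi\sigma$. In either case, the martingale part of $S$ has second moment at most $M$. Therefore the events
$$A_j=E\cap\big\{|S/B-e^{\pm2\pi ij/K}|<1/K\big\}$$
satisfy (B). This proves Theorem 3.1.

For the corollary, Lemma 5.3(ii) and (18) show that $\sup_\theta p_N(\theta)\to0$ is equivalent to (8) when $1\le L\le N^b$. Both conditions hold when $L>N^b$, and both fail when $L<1$. The last assertion follows from $\ell\to(2\pi^2a\alpha^2\kappa)^{-1}$ and Lemma 5.3(v). ∎

## 6 Proof of Theorem 3.3: rates of the estimators

Here $n\asymp1/\Delta$ and $N^{-2}\le L=N\Delta^3\le C\ln N$. Let $(U_k,V_k)$ be the variables in (4) for the $k$-th step. Fix a compact interval $I\subset(0,\infty)$. We work on the event that $X^N$ stays in $I$ and that, for all $k,l$,
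$$|U_k|+|V_k|\le\ln N,\qquad|x_k-x_l|\le\sqrt{|k-l|\Delta}\,\ln N .$$
By Lemma 5.3(v), (10) and (22), its probability is asymptotically as close to one as we wish when $I$ is large, uniformly in $\theta$.

On this event, $\hat y$ takes $O(\ln N)$ possible values. Each martingale bound below is applied to a fixed value of $\hat y$, keeping only the steps that start in $I$. A union bound then covers the random value. Fix a small $\gamma\in(0,1/4)$.

*Step 1: the selected observations are spread out.* We show that, except with negligible probability, for all $|\omega|\le\sqrt N$ and all $\phi\in\mathbb R$,
$$\sqrt n\,\min(1,|\omega|)\lesssim N^\gamma\Big(\sum_{k\in\mathcal K}\sin^2\frac{\omega x_k+\phi}2\Big)^{1/2}. \tag{19}$$

Put $p=\lceil N^{-\gamma}/\Delta\rceil$ and $\mathcal K'=\{k\in[p,n):x_{k-p}\le\hat y-1/\ln N\}$. The bound on increments gives $\mathcal K'\subset\mathcal K$. Applied near the minimum, it also gives $|\mathcal K'|\ge cn/\ln^4N$.

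Suppose first that $N^\gamma\le|\omega|\le\sqrt N$. By (4) with step $p\Delta$, the conditional mean of $e^{i\omega x_k}$ given the past up to $k-p$ has modulus $|\hat p(\zeta)|$, where $cN^{\gamma/2}\le|\zeta_1|\le\sigma$. It is negligible by Proposition 5.1(ii). Split the indices into residue classes modulo $p$, and apply Azuma's inequality to each class. This gives
$$\sum_{k\in\mathcal K'}e^{i\omega x_k}\lesssim\sqrt{np}\le CnN^{-\gamma/2}.$$
A net of mesh $1/N$ makes this uniform in $\omega$. Hence the sum in (19) is at least $|\mathcal K'|/4$, for every $\phi$.

For $0<|\omega|<N^\gamma$, apply this to $(j\omega,j\phi)$ with $j=\lceil N^\gamma/|\omega|\rceil$, and use $|\sin jt|\le j|\sin t|$. This proves (19).

*Step 2: a lower bound on the contrast.* For a candidate $\theta'$, put $\delta=|\alpha'-\alpha|$. With $\lambda$ and $d$ as in (17), define
$$t_k=2\pi d(x_k),\qquad Q=\sum_{k\in\mathcal K}\sin^2(t_k/2),\qquad w_k=|\sin(t_k/2)|+\sqrt L\,\delta,$$
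$$D_k=\cos2\pi\Phi_\theta(x_k,x_{k+1})-\cos2\pi\Phi_{\theta'}(x_k,x_{k+1}).$$
Since $\sigma U_k$ is an integer, $D_k=\cos e_k-\cos(t_k+e_k')$. Here $e_k=\zeta\cdot(U_k,V_k)$ and $e_k'=\zeta'\cdot(U_k,V_k)$, where
$$\zeta=2\pi(0,\rho),\qquad\zeta'=2\pi\big((\lambda-1)\sigma,\lambda\rho\big)$$
are evaluated at $x_k$. Both vectors have norm $O(\sqrt L)$, and $|\zeta'-\zeta|\le C\sqrt L\delta$.

The conditional mean of $D_k$ is $\operatorname{Re}[\hat p(\zeta)-e^{it_k}\hat p(\zeta')]$. Put $b_k=e^{-|\zeta|^2/2}$ and $b_k'=e^{-|\zeta'|^2/2}$. Considering the two signs of $\cos t_k$, and using $|\zeta'|\ge\lambda|\zeta|$, we get
$$b_k-b_k'\cos t_k\ge b_k\sin^2(t_k/2)-(b_k'-b_k)_+\ge b_k\sin^2(t_k/2)-CL\Delta\delta .$$
We have $L/\sigma^2\asymp\Delta^2$. So (9) and Cauchy's estimate show that $e^{\Psi(\zeta)}-e^{-|\zeta|^2/2}$ and its gradient are $\lesssim\sqrt{L\Delta}$ on real balls of radius $O(\sqrt L)$ around $0$. The conditional mean of $D_k$ is therefore at least $b_k\sin^2(t_k/2)$, up to an error $\lesssim\sqrt{L\Delta}\,w_k$ and a negligible term.

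For the fluctuations, write
$$D_k-(1-\cos t_k)=(\cos e_k-\cos e_k')+(\cos e_k'-1)(1-\cos t_k)+\sin e_k'\sin t_k .$$
This is $\lesssim\sqrt L\,w_k$ when $|U_k|+|V_k|\le\ln N$. Truncating to that event changes its conditional mean negligibly. Both $t_k$ and $w_k$ are predictable.

Apply Azuma's inequality, splitting the range of $L\sum w_k^2$ into dyadic intervals above $N^{-20}$. Except with negligible probability, the martingale part of $\sum_{\mathcal K}D_k$ is $\lesssim(L\sum_{\mathcal K}w_k^2)^{1/2}+N^{-10}$. By Cauchy–Schwarz, the summed errors in the conditional means satisfy the same bound. With
$$b_*=e^{-2\pi^2\rho(\hat y)^2}=\Delta^{\mu_N/2+o(1)},$$
we obtain
$$\sum_{k\in\mathcal K}D_k\ge b_*Q-C(\ln N)^C\sqrt L\,\big(\sqrt Q+\sqrt{nL}\,\delta\big)-N^{-5}. \tag{20}$$
Both sides are $N^3$-Lipschitz in $\theta'$. A net of mesh $N^{-10}$ makes (20) valid simultaneously for all candidates.

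*Step 3: conclusion.* By (17), $t_k=\omega x_k+\phi$ with $|\omega|\asymp\sqrt N\Delta\delta$. Moreover $\sqrt L\delta\lesssim\min(1,|\omega|)$, so (19) gives $\sqrt{nL}\,\delta\lesssim N^\gamma\sqrt Q$.

At the maximizer (6), the left side of (20) is nonpositive. Hence $\sqrt Q\lesssim N^\gamma\sqrt L/b_*$. Using (19) again,
$$\min(1,\sqrt N\Delta\delta)\lesssim N^{2\gamma}\sqrt{L\Delta}/b_* .$$
On $\{\mu_N\le1-\varepsilon\}$, the right side is at most a negative power of $N$ if $\gamma$ is small. Since $\sqrt{L\Delta}=\sqrt N\Delta^2$, we get $\delta\lesssim N^{2\gamma}\Delta/b_*$.

Finally, some $k\in\mathcal K$ has $\sin^2(t_k/2)\le Q/|\mathcal K|$. For this $k$,
$$\operatorname{dist}(d(x_k),\mathbb Z)\lesssim N^\gamma\sqrt N\Delta^2/b_* .$$
By (17), $d(x_k)=(v_0-\hat v_0)/d_N+O(\sqrt N\Delta\delta)$. Multiplying by $d_N\asymp1/(\sqrt N\Delta)$ gives
$$\operatorname{dist}(\hat v_0-v_0,d_N\mathbb Z)\lesssim N^{2\gamma}\Delta/b_* .$$
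Taking $\gamma$ small in terms of $\varepsilon$ finishes the proof. ∎

## 7 Proof of Theorem 3.4: minimax risks

### 7.1 Upper bounds

Only the case $s<1$ and $\kappa<\infty$ needs proof. Put $u=\min\{1,2-2s\}>0$, so that $1-u/2\ge s$. By Theorem 3.3, applied with $\varepsilon/4$, we have $|\hat\alpha-\alpha|\le r_N$ on $\{\mu_N\le u-\varepsilon\}$, except with probability $o(1)$. If $\theta_N\to\theta$, Lemma 5.3(v) gives
$$\limsup P_{\theta_N}(|\hat\alpha-\alpha_N|>r_N)\le\mathbb P_\theta(\mu\ge u-\varepsilon).$$
Let $\varepsilon\to0$. Since $\mu$ has no atom at $u$ and $\Theta$ is compact, this is the upper bound in (i).

If $N\Delta^2\to0$, then $\kappa=0$ and $d_N\to\infty$. Theorem 3.3 then bounds $|\hat v_0-v_0|$ itself, which gives the upper bound in (ii).

### 7.2 Lower bounds

Fix $\theta$ and $K$. Choose $\theta_0=\theta,\theta_1,\dots,\theta_{K-1}$ in $\Theta$ by moving the coordinate to be estimated in equal steps, larger than $2r_N$ and tending to zero. Suppose that an event $G$ satisfies
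$$\sup_{A\subset G}|P_{\theta_j}(A)-P_\theta(A)|\to0\quad\text{for each }j .$$
For any estimator, the $K$ events of success are disjoint, so one has $P_\theta$-probability at most $1/K$. The minimax risk is therefore at least $P_\theta(G)-1/K-o(1)$.

Let $G_I$ be the event that all $x_k$ lie in a compact interval $I\subset(0,\infty)$. We verify the condition on $G$ with Lemma B.1. The steps have size $3r_N$, except in the last case.

- **$\kappa=\infty$.** Corollary 3.2 and Lemma 5.3(iii) allow $G$ to be the whole space.
- **$\kappa<\infty$ and $s>1$.** Take $G=G_I$. For either coordinate, Proposition 5.2(iii) bounds the Hellinger sum by $C_Kr_N^2/\Delta^2+o(1)\to0$.
- **$0<\kappa<\infty$ and $1/2<s<1$.** Take $G=G_I\cap\{\mu_N\ge2-2s+\varepsilon\}$. On $G$ we have $e^{-4\pi^2\rho(x_k)^2}\le\Delta^{\mu_N+o(1)}$. Also $N\Delta=\Delta^{-2+o(1)}$. Proposition 5.2(ii) bounds the Hellinger sum by $\Delta^{1+o(1)}+\Delta^{\varepsilon+o(1)}\to0$.
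- **$0<\kappa<\infty$ and $s\le1/2$.** Take $G=G_I\cap\{\mu_N\ge1+\varepsilon\}$. By Proposition 5.2(i), the Hellinger sum between $P_{\theta_j}$ and $\bar P_{\theta_j}$ tends to zero on $G$. By Lemma 5.3(iii), $\|\bar P_{\theta_j}-\bar P_\theta\|\to0$.
- **$N\Delta^2\to\infty$, for $v_0$.** Refining the grid can only lower the risk. So we may assume $\Delta\le N^{-1/4}$, still with $N\Delta^2\to\infty$. Then $d_N\to0$. Take as step the smallest multiple of $d_N$ exceeding $2r_N$. By Proposition 5.2(iv), the Hellinger sum tends to zero on $G=G_I$.

In each case, Lemma 5.3(v) gives the limiting lower bound on $P_\theta(G)$. Letting $I\uparrow(0,\infty)$, $\varepsilon\downarrow0$ and $K\to\infty$, and taking the supremum over $\theta$, proves the theorem. ∎

## A Proof of Lemma 5.3: a priori estimates

Put $c_t=a(1-e^{-\alpha t})/\alpha$. We use the classical transition law of the CIR process. Started from $x$, the variable $\bar X_t/c_t$ is Gamma with shape $\nu+\Pi$, where $\Pi$ is Poisson with mean $xe^{-\alpha t}/c_t$. Equivalently, for $\operatorname{Re}u>-1/c_t$,
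$$\mathbb E_xe^{-u\bar X_t}=(1+uc_t)^{-\nu}\exp\Big(-\frac{uxe^{-\alpha t}}{1+uc_t}\Big). \tag{21}$$

(i) With $z=u/(1+uc_t)$, formula (21) reads $u^{-\nu}z^\nu\exp(-zx_0e^{-\alpha t})$. The factor after $u^{-\nu}$ is bounded for $t\le1$. It is also bounded for $t\ge1$, because then $z\le1/c_1$. Integrating over $u$ bounds $\mathbb E[1/\bar X_t]$, and a small negative $u$ gives the exponential moment. Gamma densities of shape at least one are at most $1$, which gives the density bound.

(ii) We may assume $0<l\le x_0$. Let $t_l$ be the hitting time of $[0,l]$, and put $P=\mathbb P(t_l\le T)$. For $t\le l$, the conditional mean of $\bar X_{t_l+t}$ is at most $Cl$. Markov's inequality and (i) give
$$\frac l2P\le\int_0^{T+l}\mathbb P(\bar X_t\le2Cl)\,dt\le C'Tl^\nu .$$
So $P\to0$ if $Tl^{\nu-1}\to0$.

For the converse, consider the expected time spent in $[0,l]$ during $[0,T_0]$. By the Gamma representation, it is at least $c_Al^\nu$ from any starting point $x\le A$. From any starting point it is at most $\int_0^{T_0}\min\{1,C(l/t)^\nu\}\,dt\le Cl$. By the strong Markov property, $\mathbb P_x(t_l\le T_0)\ge c_A'l^{\nu-1}$ for $x\le A$. Summing over successive intervals of length $T_0$, and using $\mathbb P(\bar X_t>A)\le C/A$, we get
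$$P\ge c_A'l^{\nu-1}\lfloor T/T_0\rfloor\,(1-P-C/A).$$
Taking $A$ large gives both remaining assertions.

(iii) Neither process reaches $0$ or $\infty$. By Girsanov's theorem, with localization, the Kullback divergence is at most
$$C|\theta-\theta'|^2\int_0^T\mathbb E[\bar X_t+1/\bar X_t]\,dt .$$
Apply (i) and Pinsker's inequality.

(iv) Consider $(X_{\delta_Nxt}-x)/(x\sqrt{2a\delta_N})$ for $t\le3$, stopped when $|X/x-1|>1/2$. Its drift is $O(\sqrt{\delta_N})$, its jumps tend to zero, and its bracket is $\int_0^tX_{\delta_Nxs}/x\,ds$. By Doob's inequality, $\sup|X/x-1|$ is of order at most $\sqrt{\delta_N}$ in probability. This gives the first claim.

It also shows that the bracket tends to $t$. So the process converges to Brownian motion, by the martingale central limit theorem [11, Theorem 7.1.4]. Almost surely, a Brownian path stays below some negative level on some subinterval of $[0,1]$. Since $\delta_N=o(\sqrt{\delta_N})$, the second claim follows.

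(v) The process $X^N$ has drift $\alpha(v_0-X^N)$, bracket $\int2a(X^N)_+dt$ and jumps of size $N^{-1/2}$. The limiting martingale problem has continuous coefficients and is well posed. These conditions imply convergence in law [11, Theorem 7.4.1]. The minimum is positive by (ii). Once $\bar X$ reaches a level $l>0$, it immediately goes below it. Thus $\{\min_{t\le T}\bar X_t=l\}$ is almost surely contained in the null event $\{\bar X_T=l\}$. ∎

## B Classical inequalities

If a martingale $M$ starts from $0$, has jumps bounded by $b$, and satisfies $\langle M\rangle\le v$, Bernstein's inequality [19] gives
$$\mathbb P(\sup|M|\ge t)\le2\exp\Big(-\frac{t^2}{2(v+bt)}\Big). \tag{22}$$
We use Azuma's inequality in the following form. If real martingale differences satisfy $|\xi_k|\le c_k$ with $c_k$ predictable, then
$$\mathbb P\Big(\Big|\sum\xi_k\Big|\ge t,\ \sum c_k^2\le v\Big)\le2e^{-t^2/(2v)}.$$

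The next lemma is a discrete version of the Hellinger process bounds in [15, Chapter V].

**Lemma B.1.** *Let $P$ and $P'$ be the laws of two Markov chains $(x_k)_{k\le n}$ with the same starting point. Let $h(x)$ be the Hellinger distance between their transitions from $x$, and let $\varepsilon\le1$. Then $|P(A)-P'(A)|\le\sqrt\varepsilon$ for every event $A\subset\{\sum_{k<n}h^2(x_k)\le\varepsilon\}$.*

*Proof.* Modify the second chain so that it uses the transitions of the first as soon as $\sum_{j\le k}h^2(x_j)>\varepsilon$. This leaves $P'(A)$ unchanged. The squared Hellinger distances now sum to at most $\varepsilon$ along every path. The affinity of one transition is $1-h^2/2$. By induction on $n$, using $(1-u)(1-v)\ge1-u-v$, the affinity of the path laws is at least $1-\varepsilon/2$. Their Hellinger distance, and hence their total variation distance, is at most $\sqrt\varepsilon$. ∎
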